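\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Xspl}{\mathbf{X}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\paren}[1]{\left(#1\right)}
\DeclareMathOperator{\med}{med}

\title{A short proof that RPtree regression\\ escapes the curse of dimensionality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Kpotufe's theorems that the convergence rate of the
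RPtree regressor is governed by the Assouad dimension $d$ of the input space.
It covers both stopping rules of the original algorithm, and its only outside
ingredient is the bounded differences inequality. It also improves the diameter
decrease rate, which sets the exponent of the risk, from $O(d\log d)$ to $O(d)$.
\end{abstract}

\section{Introduction}

A Lipschitz regression function on $\real^D$ cannot in general be learned from
$n$ examples with squared error below order $n^{-2/(2+D)}$ \cite{Sto82}. One
hopes to do better when the inputs occupy a set of small intrinsic dimension.
Kpotufe \cite{Kpo09} showed that a regressor built on random projection trees
(RPtrees) does so. For every distribution on a set of Assouad dimension $d$, its
excess risk is at most $n^{-2/(2+k)}$ up to logarithmic factors, with
$k=O(d\log d)$. We reprove this result by a more direct argument, which gives
$k=O(d)$.

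\subsection{Tree-based regression}

The regressor cuts space recursively by random hyperplanes, selects one of the
resulting partitions, and predicts the average label in each cell. Its analysis
has two difficulties.

The first is statistical. The tree shrinks the diameter of the \emph{data} in a
cell, while the cell itself may stay large. In \cite{Kpo09} this is handled by
building a multiscale family of balls covering the input space, intersecting the
cells with these balls to get a second partition, comparing the diameters of the
two partitions, and applying relative VC bounds to its heavy and light cells. We
need none of these steps. We pick a sample point $X_p$ in the cell and compare
the integral of the bounded function $\norm{f(x)-f(X_p)}^2$ with its sum over
the sample. Only an upper bound on the integral is required, so we may push each
face of the cell outward until it meets a sample point. The enlarged cell is
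described by $O(\log n)$ sample points and directions, and a union bound
finishes the job. The dimension plays no part in this argument.

The second difficulty is geometric: a few levels of the tree must halve the data
diameter. For this, \cite{Kpo09} imports a lemma of Dasgupta and Freund
\cite{DF08} on separating two small balls by one hyperplane, which in turn rests
on estimates for the projections of a doubling set. The balls must have relative
radius of order $1/\sqrt d$, and counting them costs the factor $\log d$. We
work with pairs of points instead. We add up, over all the hyperplanes, the
margin by which a pair is separated. The sum has a large mean for a distant
pair, and one chaining estimate makes it positive for all distant pairs at once.

\subsection{Background and related work}

RPtrees were introduced in \cite{DF08}. The regression result of \cite{Kpo09}
has a journal version by Kpotufe and Dasgupta \cite{KD12}; we know of no
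essentially different proof. Diameter decrease was studied further by Verma,
Kpotufe and Dasgupta \cite{VKD09} under covariance dimension, by Dhesi and Kar
\cite{DK10}, who obtain a reduction by a factor $s$ in $O(d\log s\log(sd))$
levels, and by Vempala \cite{Vem12} for randomly rotated $k$-$d$ trees. Other
partitioning schemes are known to reach the exponent $2/(2+d)$ \cite{KO13}.

Our geometric argument is closest to work on random hyperplane tessellations.
Plan and Vershynin \cite{PV14} showed that a number of hyperplanes of the order
of the squared Gaussian width cuts a set into small pieces, and Dirksen and
Mendelson \cite{DM21} treated uniformly shifted hyperplanes (see also
\cite{DMS22}). A set of unit diameter and Assouad dimension $d$ has Gaussian
width $O(\sqrt d)$, so for their hyperplane distributions the bound $O(d)$
already follows. The idea of replacing the separation indicator by a continuous
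quantity comes from the curvature argument and the soft Hamming distance of
\cite{PV14}. We give a direct proof for the median-centered splits of RPtree.

The chaining is Dudley's \cite{Dud67}, and its use for projections of doubling
sets goes back at least to Indyk and Naor \cite{IN07}. The way we locate the
median follows \cite{DF08}. Conditioning on the few sample points that describe
a set is the sample compression argument of Littlestone and Warmuth \cite{LW86}.
From \cite{Kpo09} we keep three ideas: drawing the directions in advance,
treating vector-valued noise by bounded differences, and the scale $\zeta$ at
which bias and variance balance.

\section{Detailed overview of results}

The training pairs $(X_i,Y_i)$, $1\le i\le n$, are i.i.d.\ in $\X\times\Y$. The
sets $\X\subset\real^D$ and $\Y\subset\real^{D'}$ lie in Euclidean balls of
diameters $\Delta_\X$ and $\Delta_\Y$. We write $\Xspl=(X_1,\dots,X_n)$, $\mu$
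for the law of $X$, and $\mu_n$ for the empirical measure. The logarithm $\log$
is to base $2$. Fix $\delta\in(0,1)$ and put
\[
\alpha(n)\doteq(\log^2n)\log\log(n/\delta)+\log(1/\delta),
\qquad \eta\doteq\alpha(n)/n .
\]
We take $n\ge3$ to keep the iterated logarithm away from zero; then
$\alpha(n)>1$.

\subsection{Assouad dimension}

\begin{definition}
The Assouad dimension of $\X$ is the least $d$ such that, for all $r>0$, the
part of $\X$ in any ball of radius $r$ is covered by at most $2^d$ balls of
radius $r/2$.
\end{definition}

We take $d\ge1$, which is automatic unless $\X$ is a single point.

\subsection{Data diameters}

The data diameter $\Delta_n(A)$ of a cell $A$ is the largest distance between
two sample points in $A$, or $0$ if $A$ contains none. For a collection $\A$ of
disjoint cells, the average data diameter $\Delta_n(\A)$ is given by
\[
\Delta_n^2(\A)\doteq
\frac{\sum_{A\in\A}\mu_n(A)\Delta_n^2(A)}{\sum_{A\in\A}\mu_n(A)}
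\qquad(\text{with }0/0=0).
\]

\subsection{Regression setup}

The function $f(x)=\E[Y\mid X=x]$ is assumed $\lambda$-Lipschitz. The excess
risk of a predictor $g$ is
\[
\norm{g-f}^2\doteq\int\norm{g(x)-f(x)}^2\mu(dx)
=\E\norm{Y-g(X)}^2-\E\norm{Y-f(X)}^2 .
\]
For a partition $\A$ of $\X$, the regressor $f_{n,\A}$ equals the average
training label on each cell that contains data, and a fixed $y_0\in\Y$ on the
other cells. Both $f$ and $f_{n,\A}$ take values in the ball containing $\Y$, so
the excess risk never exceeds $\Delta_\Y^2$.

\subsection{Choosing a partition}

We recall the algorithm $\mathtt{adaptiveRPtree}$ of \cite{Kpo09}. It is not
given $d$, $\lambda$, $\Delta_\X$ or $\Delta_\Y$.

A run of $\mathtt{basicRPtree}$ grows a binary tree below a cell $A_0$. As long
as its leaves have average data diameter above $\Delta_n(A_0)/2$, it takes a
further step: it draws a fresh direction $v\sim\mathcal N(0,I_D)$ and cuts every
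leaf $A$ into $A\cap\{v\cdot x\le t\}$ and $A\cap\{v\cdot x>t\}$. The thresholds
$t$ do not involve the labels. Nothing else about them matters before section
\ref{sec:core}, where they are specified. A call to $\mathtt{coreRPtree}$
performs $R\doteq\lceil\log(6n^2/\delta)\rceil$ independent runs and keeps the
shortest tree.

The algorithm starts from $\A^0=\{\X\}$, at level $0$. In round $i=1,2,\dots$ it
calls $\mathtt{coreRPtree}$ on each cell of $\A^{i-1}$. The leaves of the whole
tree then form the partition $\A^i$; let $\ell_i$ be their largest level. There
are two options for the last round $I\ge1$ and the output $f_n$.

\begin{description}
\item[Cross-validation.] Stop at the first round $I$ with $\Delta_n(\A^I)=0$ or
$\ell_I\ge2\log n$. Among $f_{n,\A^0},\dots,f_{n,\A^I}$, return one with the
least mean squared error on an independent test sample of size $n$.
\item[Automatic stopping.] Stop at the first round $I$ with
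$\Delta_n^2(\A^I)\le\eta\,2^{\ell_I}\Delta_n^2(\X)$. Return $f_{n,\A}$ for the
$\A\in\{\A^{I-1},\A^I\}$ that minimizes $\eta\abs{\A}+\Delta_n^2(\A)$.
\end{description}

\subsection{Main results}

\begin{definition}
The algorithm attains the diameter decrease rate $k>0$ if all the trees returned
by its calls to $\mathtt{coreRPtree}$ have depth at most $k$.
\end{definition}

In both theorems, $C$ and $C'$ are absolute constants.

\begin{theorem}\label{theo:cv}
Use cross-validation, and let $n\ge(\lambda\Delta_\X/\Delta_\Y)^2$. With
probability at least $1-\delta$, the rate $C'd$ is attained, and for every
attained rate $k$,
\[
\norm{f_n-f}^2\le
C(\lambda\Delta_\X)^{2k/(2+k)}
\paren{\frac{\Delta_\Y^2\,\alpha(n)}{n}}^{2/(2+k)}
+2\Delta_\Y^2\sqrt{\frac{\ln\log n^6+\ln(3/\delta)}{2n}} .
\]
\end{theorem}

\begin{theorem}\label{theo:as}
Use automatic stopping. With probability at least $1-\delta$, the rate $C'd$ is
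attained, and for every attained rate $k$,
\[
\norm{f_n-f}^2\le
C\paren{\Delta_\Y^2+\lambda^2}\paren{\Delta_\X^2+1}
\paren{\frac{\alpha(n)}{n}}^{2/(2+k)} .
\]
\end{theorem}

These are the two main theorems of \cite{Kpo09}, with $C'd$ in place of
$C'd\log d$ and without the side conditions $k\ge d$ and $n\ge\alpha(n)$.

\subsection*{Analysis outline}

Section \ref{sec:prelim} bounds the risk of a partition by its size and average
data diameter. Section \ref{sec:risk} deduces the two displayed bounds, each
with failure probability at most $2\delta/3$. Section \ref{sec:rates} shows that
the rate $C'd$ is attained with failure probability at most $\delta/3$.

Both bounds are homogeneous under rescaling of the labels, so \emph{from now on
$\Delta_\Y=1$}. We quote one result, the bounded differences inequality
\cite{McD89} (see also \cite[Theorem 6.2 and its proof]{BLM13}). If $F$ is a
function of $N$ independent variables, and changing one variable changes $F$ by
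at most $c$, then for all $\theta\in\real$ and $u\ge0$,
\begin{equation}\label{eq:bd}
\E e^{\theta(F-\E F)}\le e^{\theta^2Nc^2/8},
\qquad
\Prob(F\le\E F-u)\le e^{-2u^2/(Nc^2)} .
\end{equation}

\section{Proof preliminaries: risk bound for $f_{n,\A}$}
\label{sec:prelim}

Each round at least halves the average data diameter. So, for any attained rate
$k$,
\begin{equation}\label{eq:rounds}
\Delta_n(\A^i)\le2^{-i}\Delta_n(\X)\le2^{-i}\Delta_\X,
\qquad
\abs{\A^i}\le2^{\ell_i}\le2^{ki}.
\end{equation}
Call a node of the tree \emph{shallow} if its level is at most
$h\doteq\lfloor2\log n\rfloor$. The infinite binary tree has fewer than $2n^2$
shallow positions, and at each position at most one call makes any cuts.

We may draw in advance a direction for each shallow position, each of the $R$
runs at that position, and each of the first $h$ steps of the run. Let $V$
consist of these directions and their negatives. Then $V$ is independent of the
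data and $\abs V\le4n^2Rh$. Every shallow cell is the intersection of $\X$ with
at most $h$ half-spaces $\{v\cdot x\le t\}$ or $\{v\cdot x<t\}$, with $v\in V$.
Put
\[
K\doteq(n+1)(4n^3Rh+1)^h,\qquad T\doteq2\ln(12K/\delta)+h+1 .
\]
Since $\ln K=O\paren{\log^2n+\log n\cdot\log\log(n/\delta)}$, we have
$T=O(\alpha(n))$.

\subsection{Label noise}

\begin{lemma}[Variance]\label{lem:noise}
Let $Y_1,\dots,Y_N$ be independent random vectors in a ball of diameter $1$, and
let $W=N^{-1/2}\norm{\sum_i(Y_i-\E Y_i)}$. Then $\E e^{W^2}<3$.
\end{lemma}

\begin{proof}
Each $Y_i$ is within $1/2$ of the center of the ball, so
$\E\norm{Y_i-\E Y_i}^2\le1/4$ and $(\E W)^2\le\E W^2\le1/4$. Let $\gamma$ be an
independent standard Gaussian. By (\ref{eq:bd}) with $c=N^{-1/2}$,
\[
\E e^{W^2}=\E e^{\sqrt2\gamma W}
\le\E e^{\sqrt2\gamma\,\E W+\gamma^2/4}
=\sqrt2\,e^{2(\E W)^2}\le\sqrt{2e}<3. \qedhere
\]
\end{proof}

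\subsection{From the sample to the distribution}

Let $g_0\equiv1$ and $g_p(x)\doteq\norm{f(x)-f(X_p)}^2$ for $1\le p\le n$. These
functions take values in $[0,1]$.

\begin{lemma}[Integrals over cells]\label{lem:transfer}
With probability at least $1-\delta/12$, for all shallow cells $A$ and all
$0\le p\le n$,
\begin{equation}\label{eq:transfer}
n\int_Ag_p\,d\mu\le2\sum_{i:X_i\in A}g_p(X_i)+T .
\end{equation}
\end{lemma}

\begin{proof}
Condition on $V$. Consider one of the half-spaces defining $A$, with direction
$v\in V$. If it contains the whole sample, replace it by $\real^D$. Otherwise
replace it by
\[
H_{v,q}\doteq\{x:v\cdot x<v\cdot X_q\},
\]
where $X_q$ minimizes $v\cdot X_q$ among the sample points outside it. This can
only enlarge $A$, and it admits no new sample point. It therefore suffices to
prove (\ref{eq:transfer}) when $A$ is the intersection of $\X$ with at most $h$
sets $H_{v,q}$. There are at most $K$ ways to choose $p$ and the pairs $(v,q)$.

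Fix one choice. Let $J$ be the set of at most $h+1$ sample indices that it
names, and condition on $(X_i)_{i\in J}$. Now $g=g_p\mathbf 1_A$ is a fixed
function with values in $[0,1]$, and the other sample points are still i.i.d.
Let $\bar g=\int g\,d\mu$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have
$\E e^{-g(X_i)}\le e^{-\bar g/2}$ for $i\notin J$. By independence and Markov's
inequality,
\[
\sum_{i\notin J}\paren{\bar g/2-g(X_i)}\le\ln(12K/\delta)
\]
except with probability $\delta/(12K)$. As $g\ge0$ and $\abs J\bar g\le h+1$,
this implies (\ref{eq:transfer}). Take a union bound over the choices.
\end{proof}

\begin{lemma}[Excess risk]\label{lem:risk}
There is an absolute constant $C_1$ such that, with probability at least
$1-\delta/6$, every partition $\A$ of $\X$ into shallow cells satisfies
\[
\norm{f_{n,\A}-f}^2\le C_1\paren{\eta\abs\A+\lambda^2\Delta_n^2(\A)} .
\]
\end{lemma}

\begin{proof}
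Given $\Xspl$ and the tree, the labels are independent with means $f(X_i)$. By
lemma \ref{lem:noise} and Markov's inequality, every shallow cell $A$ with
$N=n\mu_n(A)\ge1$ satisfies
\begin{equation}\label{eq:noise}
\Big\|\frac1N\sum_{i:X_i\in A}(Y_i-f(X_i))\Big\|\le\sqrt{T/N},
\end{equation}
except with total probability $2n^2\cdot3e^{-T}\le\delta/12$. Assume
(\ref{eq:transfer}) and (\ref{eq:noise}).

Let $A\in\A$ contain $N\ge1$ sample points, among them $X_p$, and let $\bar y$
be their average label. Put $L=\lambda\Delta_n(A)$ and
$b=\norm{f(X_p)-\bar y}\le1$. The Lipschitz condition gives $g_p(X_i)\le L^2$
for $X_i\in A$, and with (\ref{eq:noise}) it gives $b\le L+\sqrt{T/N}$. Applying
(\ref{eq:transfer}) to $g_p$ and to $g_0$,
\begin{align*}
n\int_A\norm{f(x)-\bar y}^2\mu(dx)
&\le2n\int_Ag_p\,d\mu+2b^2\,n\mu(A)\\
&\le2(2NL^2+T)+2b^2(2N+T)\\
&\le4NL^2+4Nb^2+4T\;\le\;12(NL^2+T).
\end{align*}
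A cell without data contributes at most $n\mu(A)\le T$. Summing over the cells
and dividing by $n$, we get
$\norm{f_{n,\A}-f}^2\le12\paren{\lambda^2\Delta_n^2(\A)+\abs\A T/n}$.
\end{proof}

\section{Risk of the final regressor}
\label{sec:risk}

In this section we work on the event of lemma \ref{lem:risk}, and $k$ is any
attained rate. None of the events used depends on $k$.

\subsection{Risk bound for cross-validation}

Let $\varepsilon_i\doteq\norm{f_{n,\A^i}-f}^2$. The bound of theorem
\ref{theo:cv} reads $\norm{f_n-f}^2\le CB+s$, where
\[
B\doteq(\lambda\Delta_\X)^{2k/(2+k)}\eta^{2/(2+k)},
\qquad
s\doteq\sqrt{\frac2n\ln\frac{18\log n}{\delta}} .
\]
It is trivial if $s\ge1$, so let $s<1$. Put
$w\doteq\norm{\frac1n\sum_iY_i-\E Y}$. The next lemma is the usual hold-out
bound with a gain of $w^2$, which we need when $f$ is nearly constant.

\begin{lemma}[Selection]\label{lem:holdout}
With probability at least $1-\delta/2$, we have
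$\norm{f_n-f}^2\le\min_{i\le I}\varepsilon_i-w^2+s$.
\end{lemma}

\begin{proof}
If $I\ge2$, some cell of $\A^{I-1}$ has positive data diameter. Its ancestors
were then cut in every round, so $I-1\le\ell_{I-1}<2\log n$. Hence
$I\le3\log n$ in all cases.

Condition on the training data and the tree, and fix a candidate with the least
$\varepsilon_i$. The difference between the test errors of another candidate and
this one is an average of $n$ independent terms in $[-1,1]$. Its mean is the
difference of their excess risks. By (\ref{eq:bd}), a candidate for which that
mean exceeds $s-w^2$ is selected with probability at most
\[
e^{-n(s-w^2)_+^2/2}\le e^{-ns^2/2+nsw^2}\le\frac{\delta}{18\log n}\,e^{nw^2}.
\]
So the conditional probability of failure is at most $(\delta/6)e^{nw^2}$. (If
$w^2>s$, this quantity exceeds $1$ by the same display.) Take expectations and
use lemma \ref{lem:noise}.
\end{proof}

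\begin{proof}[Proof of the risk bound in theorem \ref{theo:cv}]
By lemma \ref{lem:holdout}, it suffices to find $i\le I$ with
$\varepsilon_i\le CB+w^2$. If $\lambda^2\Delta_\X^2<\eta$, take $i=0$:
\[
\varepsilon_0=\E\norm{f(X)-\E Y}^2+w^2\le\lambda^2\Delta_\X^2+w^2\le B+w^2 .
\]
Otherwise let $\zeta=\paren{\eta/(\lambda^2\Delta_\X^2)}^{1/(2+k)}\le1$, so that
$B=\eta\zeta^{-k}=\lambda^2\Delta_\X^2\zeta^2$. Let
$j=\lfloor\log(1/\zeta)\rfloor$ and $i=\min\{j,I\}$. By (\ref{eq:rounds}) and
the assumption on $n$,
\[
\abs{\A^i}\le2^{\ell_i}\le\zeta^{-k}\le\lambda^2\Delta_\X^2/\eta<n^2 .
\]
Thus the cells of $\A^i$ are shallow. If $i=I$, the algorithm must have stopped
because $\Delta_n(\A^i)=0$. If $i=j$, then $\Delta_n(\A^i)\le2\zeta\Delta_\X$.
Either way lemma \ref{lem:risk} gives $\varepsilon_i\le5C_1B$. The total failure
probability is at most $\delta/6+\delta/2=2\delta/3$.
\end{proof}

\subsection{Risk bound for automatic stopping}

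A partition $\A^i$ with $i<I$ satisfies
\begin{equation}\label{eq:continue}
\eta\,2^{\ell_i}\le4^{-i}\qquad\text{whenever $i\ge1$ or $\eta\le1$.}
\end{equation}
For $i\ge1$ this follows from (\ref{eq:rounds}) and the failure of the stopping
condition, and for $i=0$ it just says $\eta\le1$.

\begin{proof}[Proof of the risk bound in theorem \ref{theo:as}]
Let $\zeta=\eta^{1/(2+k)}$. If $\eta\ge1$ or $k\ge\log n$, then $\zeta^2\ge1/4$
(recall that $\eta>1/n$), and the bound is trivial. Assume neither holds. Then
(\ref{eq:continue}) gives $\ell_{I-1}\le\log n$, so $\ell_I\le2\log n$ and both
candidate partitions consist of shallow cells.

Let $j=\lfloor\log(1/\zeta)\rfloor$. If $I\le j$, then (\ref{eq:rounds}) and the
stopping condition give
\[
\eta\abs{\A^I}\le\eta\,2^{\ell_I}\le\eta\zeta^{-k}=\zeta^2,
\qquad
\Delta_n^2(\A^I)\le\zeta^2\Delta_\X^2 .
\]
If $I>j$, then $4^{-(I-1)}\le4\zeta^2$, so (\ref{eq:continue}) and
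(\ref{eq:rounds}) give
\[
\eta\abs{\A^{I-1}}\le4\zeta^2,
\qquad
\Delta_n^2(\A^{I-1})\le4\zeta^2\Delta_\X^2 .
\]
The selected partition $\A$ therefore has
$\eta\abs\A+\Delta_n^2(\A)\le4(\Delta_\X^2+1)\zeta^2$. By lemma \ref{lem:risk},
$\norm{f_n-f}^2\le4C_1(1+\lambda^2)(\Delta_\X^2+1)\zeta^2$.
\end{proof}

\section{Core RPtree and diameter decrease rates}
\label{sec:rates}

\subsection{The splitting rule}
\label{sec:core}

Write $\med(v,A)$ for a median of the numbers $v\cdot X_i$ with $X_i\in A$,
under any fixed convention, and set it to $0$ if $A$ has no data. Consider step
$i$ of a run of $\mathtt{basicRPtree}$ on a cell $A_0$ of level $l$. Along with
$v$, the run draws an independent $U$ uniform on $[-6,6]$. It cuts the leaf $A$
at
\[
t=\begin{cases}
\med(v,A_0)+U\Delta_n(A_0)&\text{if $l+i$ is odd (a noisy split),}\\
\med(v,A)&\text{if $l+i$ is even (a median split).}
\end{cases}
\]
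We have multiplied the $v$ and $t$ of \cite{Kpo09} by $\sqrt D$, which leaves
the hyperplanes unchanged. A noisy split cuts all the leaves by one hyperplane,
and these hyperplanes are i.i.d.\ given $\Xspl$ and $A_0$. We make no use of the
median splits.

\subsection{Worst case decrease rates}

\begin{theorem}\label{theo:depth}
There is an absolute constant $C'$ such that, for every fixed sample and cell
$A_0\subset\X$, a run of $\mathtt{basicRPtree}$ on $A_0$ has depth at most $C'd$
with probability at least $1/2$.
\end{theorem}

\begin{proof}
Let $S$ be the set of sample points in $A_0$. If $\Delta_n(A_0)=0$ no cut is
made, so rescale to $\Delta_n(A_0)=1$. For a noisy split $(v,t)$ and
$x,y\in\real^D$, define the margin
\[
\phi(x,y)\doteq\paren{\min\{t-v\cdot x,\;v\cdot y-t\}}_+ .
\]
If it is positive, the split separates $x$ from $y$. Also $\phi(x,x)=0$, and
\begin{equation}\label{eq:lip}
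\abs{\phi(x,y)-\phi(x',y')}\le\max\{\abs{v\cdot(x-x')},\abs{v\cdot(y-y')}\}.
\end{equation}

\emph{The mean margin.} Let $x,y\in S$ with $\norm{x-y}>1/2$. If
$\abs{\med(v,A_0)-v\cdot x}>6$, then $(v\cdot(X_i-x))^2>36$ for at least half of
the sample points in $A_0$, so the average of these squares exceeds $18$. That
average has expectation at most $1$, so this event has probability at most
$1/18$. The same holds for $y$. Moreover $v\cdot(y-x)\ge1/4$ with probability at
least $\Prob(\mathcal N(0,1)\ge1/2)>0.3$. Hence, with probability at least
$0.3-1/9>1/6$, the interval $[v\cdot x,v\cdot y]$ has length at least $1/4$ and
lies inside the interval of length $12$ on which $t$ is uniform. As a function
of $t$, the margin is then a triangle of area at least $1/64$. Therefore
\begin{equation}\label{eq:mean}
\E\phi(x,y)\ge c_0\doteq\frac1{6\cdot12\cdot64}.
\end{equation}

\emph{Fluctuations.} Let $\phi_1,\dots,\phi_m$ be the margins of the first $m$
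noisy splits, continuing the run past its stopping time if necessary. Put
\[
Z(x,y)\doteq\sum_{i=1}^m\paren{\E\phi_i(x,y)-\phi_i(x,y)} .
\]
Suppose $\norm{x-x'},\norm{y-y'}\le r$. Let $\psi=\phi(x,y)-\phi(x',y')$, and
let $\psi'$ be an independent copy. For $\theta\in\real$,
\[
\E e^{\theta(\psi-\E\psi)}\le\E e^{\theta(\psi-\psi')}\le\E\cosh(2\theta\psi)
\le2e^{2\theta^2r^2}-1\le e^{4\theta^2r^2}.
\]
The first step is Jensen's inequality and the second is AM--GM. The third uses
(\ref{eq:lip}), the inequality
$\cosh\max\{\abs a,\abs b\}\le\cosh a+\cosh b-1$, and the Gaussian moment
generating function. Now take at most $M$ increments
$Z_\nu=Z(x,y)-Z(x',y')$ of this kind. By Jensen's inequality and the
independence of the splits,
\begin{equation}\label{eq:max}
\E\max_\nu Z_\nu
\le\inf_{\theta>0}\frac1\theta\ln\sum_\nu\E e^{\theta Z_\nu}
\le\inf_{\theta>0}\frac{\ln M+4m\theta^2r^2}{\theta}
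=4r\sqrt{m\ln M}.
\end{equation}

The set $S$ lies in a ball of radius $1$, so for each $j\ge0$ it is covered by
at most $2^{dj}$ balls of radius $2^{-j}$. Let $\pi_jx$ be the center of such a
ball containing $x$. The map $\pi_0$ is constant, and we may take $\pi_jx=x$
once $2^{dj}\ge\abs S$. For $x,y\in S$ we thus have the finite sum
\[
Z(x,y)=\sum_{j\ge1}\big(Z(\pi_jx,\pi_jy)-Z(\pi_{j-1}x,\pi_{j-1}y)\big).
\]
The $j$th term is one of at most $2^{4dj}$ increments with $r=3\cdot2^{-j}$. By
(\ref{eq:max}),
\[
\E\max_{x,y\in S}Z(x,y)\le24\sqrt{md}\sum_{j\ge1}2^{-j}\sqrt j\le48\sqrt{md}.
\]

\emph{Conclusion.} If the run has depth more than $2m$, then some $x,y\in S$
with $\norm{x-y}>1/2$ still share a leaf after $m$ noisy splits. All their
margins vanish, so $Z(x,y)\ge c_0m$ by (\ref{eq:mean}). The maximum of $Z$ is
nonnegative, since $Z(x,x)=0$. Markov's inequality therefore bounds the
probability of this event by $(48/c_0)\sqrt{d/m}$, which is at most $1/2$ for
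$m=\lceil(96/c_0)^2d\rceil$. Letting $m\to\infty$ also shows that the run ends
almost surely.
\end{proof}

\begin{corollary}\label{cor:rate}
Under either option, the algorithm attains the rate $C'd$ with probability at
least $1-\delta/3$.
\end{corollary}

\begin{proof}
Calls are made only at shallow positions. For cross-validation this is part of
the stopping rule, and for automatic stopping it follows from
(\ref{eq:continue}). So fewer than $2n^2$ calls make any cuts. Given the sample
and all earlier calls, a call returns a tree deeper than $C'd$ with probability
at most $2^{-R}\le\delta/(6n^2)$. Take a union bound.
\end{proof}

Together with section \ref{sec:risk}, this proves theorems \ref{theo:cv} and
\ref{theo:as}.

\section{Final remarks}

The proof covers two boundary cases that the argument of \cite{Kpo09} passes
over. That argument bounds the height of the tree through balanced median
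splits, and balance can fail when $\mu$ has atoms. We look only at shallow cells
and need no bound on the height. It also seeks a partition with at most
$\zeta^{-k}$ cells, and there is none when $\zeta>1$, that is, when $f$ is
nearly constant. The term $w^2$ in lemma \ref{lem:holdout} is there only to
handle this case with the stated constant.

The Assouad dimension is used once, to count the balls in the proof of theorem
\ref{theo:depth}. That proof relies on a noisy split being shared by all the
leaves of a run, as it is in \cite{Kpo09}. We make no claim about the tree of
\cite{DF08}, in which every cell draws its own hyperplane.

\end{document}
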